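# Least squares estimation of low rank density matrices: an $r^{3/2}$ threshold in Schatten norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown $m\times m$ density matrix of rank at most $r$ is observed through $n$ of its coefficients, sampled uniformly from an orthonormal basis whose elements have operator norm at most $U$. The coefficients carry Gaussian noise of variance $\sigma^2$. Put $\varepsilon=\sigma m^{3/2}/\sqrt n$, $\eta=U^2m^2/n$ and $s=r\wedge\lceil1/\varepsilon\rceil$. Xia and Koltchinskii showed that, if the noise is large enough, least squares over density matrices attains the minimax Schatten $p$-norm rate $\varepsilon s^{1/p}$ for all $p$, up to logarithmic factors. We show that such an assumption cannot be removed, and we determine how far it can be weakened. For $U^2m^2s\log^6m\lesssim n\le m^2$, $s\le m^{1/3}$ and $U\gtrsim m^{-1/2}$, the worst error of least squares over all such bases is
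$$\varepsilon\big(s^{1/p}+\eta s^{3/2}\big),$$
up to a factor $\log^6m$ in the second term. The same holds for the matrix LASSO. Thus, when $U\asymp m^{-1/2}$, these estimators need about $mr^{3/2}$ measurements to be optimal in the operator norm, although about $mr$ suffice for another estimator.

## 1. Introduction

Let $\mathbb H_m$ be the space of $m\times m$ Hermitian matrices, with inner product $\langle A,B\rangle={\rm tr}(AB)$ and Schatten norms $\|\cdot\|_p$. Write $\mathcal S_m=\{S\succcurlyeq0:{\rm tr}\,S=1\}$ for the set of density matrices, and $\mathcal S_{r,m}$ for those of rank at most $r$.

Let $\{E_1,\dots,E_{m^2}\}$ be an orthonormal basis of $\mathbb H_m$ with $\max_k\|E_k\|_\infty\le U$. Necessarily $U\ge m^{-1/2}$, a value attained by the Pauli basis. We consider the trace regression model of quantum state tomography,
$$Y_j=\langle\rho,X_j\rangle+\xi_j,\qquad j=1,\dots,n.$$
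Here $\rho\in\mathcal S_{r,m}$, the $X_j$ are uniform on the basis, $\xi_j\sim N(0,\sigma^2)$, and all these variables are independent. The bounds below are expressed in terms of
$$\varepsilon=\frac{\sigma m^{3/2}}{\sqrt n},\qquad \eta=\frac{U^2m^2}{n},\qquad s=r\wedge\lceil 1/\varepsilon\rceil .$$
The number $s$ is an effective rank, since at most $1/\varepsilon$ eigenvalues of $\rho$ exceed $\varepsilon$.

Our subject is the least squares estimator
$$\hat\rho\in\operatorname*{argmin}_{S\in\mathcal S_m}\ \sum_{j=1}^n(Y_j-\langle S,X_j\rangle)^2.\tag{1.1}$$
Together with it we treat the matrix LASSO on the positive cone, with the standard tuning $\lambda=\Lambda\varepsilon$ for a fixed $\Lambda\ge5$:
$$\hat\rho\in\operatorname*{argmin}_{S\succcurlyeq0}\ \frac{m^2}{2n}\sum_{j=1}^n(Y_j-\langle S,X_j\rangle)^2+\lambda\|S\|_1.\tag{1.2}$$

Recovery from a sample of basis coefficients was developed by Gross [8] and Liu [11], and applied to noisy tomography in [6]. Koltchinskii and Xia [10] proved that, for $\varepsilon\le1$, the minimax Schatten $p$-norm error is at least of order $\varepsilon s^{1/p}$. They attained this rate for $p\le2$, up to logarithms, by penalized least squares.

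Xia and Koltchinskii [19] reached all $p\le\infty$ by projecting an unbiased estimator onto $\mathcal S_m$, under the assumption $\sigma\ge Um^{-1/2}$. They also showed that (1.1) lies within Hilbert–Schmidt distance $O(m\sqrt{\log(2m)/n})$ of that projection [19, Theorem 12]. Hence least squares inherits the bounds if $\sigma\ge m^{-1/2}$. This comparison gives no information when $n\le m^2$. Xia [18] took up the small noise problem for a Dantzig type estimator with Pauli measurements, and obtained the optimal rates for all $p$ when $\sigma\gtrsim1/m$.

For smaller noise, the restricted isometry property gives the optimal operator norm rate only when the sample size is quadratic in the rank (see Remark 3). A quadratic condition also appears in the analysis of convex matrix completion in [4]. One might expect these conditions to be artifacts of the proofs, and least squares to be optimal in every Schatten norm as soon as $n$ is nearly linear in the rank.

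We show that this is false, and that the correct exponent is $3/2$. Theorem 1 constructs a basis, with $U=O(m^{-1/2})$ if desired, for which every least squares solution has a spurious eigenvalue of order $\varepsilon\eta r^{3/2}$. The true state in this example is maximally mixed on a subspace. Theorem 2 shows that no basis and no state can do worse, up to a logarithmic factor.

The example is driven by unequal leverage of the observations. In linear regression this is known to bias the inverse sample covariance, by an amount that no rescaling removes [5, Theorem 10]. The exponent $3/2$ is also familiar from the bias of M-estimators [12]. Known failures of the vector LASSO, such as [15], use ill conditioned designs, whereas our design is isotropic and has the restricted isometry property. In the upper bound we compare the solution with a soft thresholded matrix, as McRae [13] does in bounding the rank of the matrix LASSO. The main additional difficulty is that the Lagrange multiplier of (1.1) sits at the edge of the noise spectrum, so there is no spectral gap to work with.

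We write $A\lesssim B$ if $A\le CB$, where $C$ depends at most on $\Lambda$. The signs $\gtrsim$ and $\asymp$ are used accordingly. Euclidean norms are denoted by $|\cdot|$, the identity matrix by $I$, and the identity operator on $\mathbb H_m$ by $\mathcal I$. "With high probability" (w.h.p.) means with probability at least $1-10^{-4}$. Each proof uses fewer than a hundred such events.

## 2. Preliminaries

The following assumption is in force throughout.

**Assumption 1.** We have $0<\varepsilon\le1$ and, for a sufficiently large constant $C_0$,
$$C_0\,U^2m^2s\log^6(2m)\le n\le m^2 .$$

In particular, $m$ is large. With $\kappa=m^2/n$, we have $1\le\kappa\le m\eta$.

### 2.1. The sampling operator

Define
$$\mathcal AZ=\sqrt\kappa\,(\langle Z,X_j\rangle)_{j\le n},\qquad \mathcal R=\mathcal A^*\mathcal A,\qquad \|Z\|_n=|\mathcal AZ|.$$
(The subscript $n$ always denotes this empirical seminorm.) If $E_k$ is sampled $N_k$ times, then $\mathcal RE_k=\kappa N_kE_k$. We also use the norm
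$$[Z]=\|Z\|_2\vee s^{-1/2}\|Z\|_1,$$
which equals $\|Z\|_2$ for matrices of rank at most $s$.

**Lemma 1.** *Let $a=C\sqrt\eta\log^3(2m)$ with a large enough constant $C\geq 1$. On an event $\mathcal G$ that depends only on the design and has probability at least $1-m^{-20}$,*
$$\big|\|Z\|_n-\|Z\|_2\big|\le a\|Z\|_1\quad\text{for all }Z\in\mathbb H_m,\qquad \|\mathcal R\|_{\rm op}\lesssim\kappa\log(2m).\tag{2.1}$$

*Proof.* For $2\le q\le m$, let $\mathcal K_q$ be the set of complex matrices with $\|Z\|_2\le1$ and $\|Z\|_1\le\sqrt q\|Z\|_2$. Liu [11, Lemma 3.1] proved that, for $n\le m^2$, fixed matrices with $\|V_j\|_\infty\le K$, and independent signs $\epsilon_j$,
$$\mathbb E\sup_{Z\in\mathcal K_q}\Big|\sum_{j\le n}\epsilon_j|\langle V_j,Z\rangle|^2\Big|\lesssim K\sqrt q\,\log^3(2m)\sup_{Z\in\mathcal K_q}\Big(\sum_{j\le n}|\langle V_j,Z\rangle|^2\Big)^{1/2}.$$
Take $V_j=\sqrt\kappa X_j$ and $K=\sqrt\eta$, and let $D_q=\sup_{\mathcal K_q}|\|Z\|_n^2-\|Z\|_2^2|$. Symmetrization gives $\mathbb ED_q\lesssim\sqrt{\eta q}\log^3(2m)(1+\mathbb ED_q)^{1/2}$.

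The summands of $\|Z\|_n^2$, and the sum of their variances, are at most $\eta q$. Talagrand's inequality [1] therefore gives
$$D_q\lesssim\sqrt{\eta q}\log^3(2m)+\eta q\log^6(2m)$$
for all $q$, with probability at least $1-m^{-21}$. For $\|Z\|_2=1$, choose $q\asymp\|Z\|_1^2$, and note that $|x^2-1|\le u+u^2$ implies $|x-1|\le2u$ for $x,u\ge0$.

The last bound in (2.1) holds because the $N_k$ are binomial with mean at most one. ∎

Put $\delta=a\sqrt s$. This is as small as we wish when $C_0$ is large. On $\mathcal G$, polarization gives
$$\|Z\|_n\le2[Z],\qquad |\langle Z,(\mathcal R-\mathcal I)Z'\rangle|\le6\delta[Z][Z'].\tag{2.2}$$
For a fixed $Z$, the matrix Bernstein inequality [17] gives, w.h.p.,
$$\|(\mathcal R-\mathcal I)Z\|_\infty\lesssim\sqrt{\eta\log(2m)}\,\|Z\|_2+\eta\log(2m)\|Z\|_1\lesssim a[Z].\tag{2.3}$$

### 2.2. The noise matrix

Let $\zeta=\sqrt\kappa\,(\xi_j)_{j\le n}\sim N(0,\frac{\varepsilon^2}{m}I_n)$, and let $W=\mathcal A^*\zeta=\kappa\sum_j\xi_jX_j$. We write $\mathbb E_\xi$ for expectation given the design. Given the design, $\langle W,Z\rangle$ is centered normal with variance $\varepsilon^2\|Z\|_n^2/m$.

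**Lemma 2.** *Fix a design in $\mathcal G$ and a matrix $A\preccurlyeq\varepsilon I/2$. Then*
$$\mathbb E_\xi\lambda_{\max}(W+A)\le(2+4a)\varepsilon+\frac{{\rm tr}A}{m}+\frac{2\|A\|_2^2}{m\varepsilon}.$$
*Moreover, $\lambda_{\max}(W+A)$ deviates from this mean by more than $u\varepsilon$ with probability at most $2e^{-mu^2/8}$.*

*Proof.* Put $\varepsilon'=(1+2a)\varepsilon$. For unit vectors $u,v$, (2.1) gives $\|uu^*-vv^*\|_n\le(1+2a)\sqrt2\,|u-v|$. Let $z$ be a complex Gaussian vector with $\mathbb Ezz^*=I/m$. By the Sudakov–Fernique inequality with equal means, the expectation is at most
$$\mathbb E\sup_{|u|=1}\{2\varepsilon'\,{\rm Re}\langle z,u\rangle+\langle Au,u\rangle\}\le\varepsilon'+\varepsilon'^2\,\mathbb E\langle(\varepsilon'I-A)^{-1}z,z\rangle=2\varepsilon'+\frac{{\rm tr}A}{m}+\frac1m{\rm tr}\,\frac{A^2}{\varepsilon'I-A}.$$
The deviation bound holds because $\lambda_{\max}(W+A)$ is a 2-Lipschitz function of $\zeta$. ∎

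In particular, $\|W\|_\infty\le5\varepsilon/2$ w.h.p.

### 2.3. Optimality conditions

Put $\Delta=\hat\rho-\rho$ and $F(Z)=\frac12\|Z\|_n^2-\langle W,Z\rangle$. Setting $\lambda=0$ in the case of (1.1), both estimators minimize $F(\Delta)+\lambda\,{\rm tr}\Delta$ over their feasible sets. Hence there is a number $t$ such that
$$G:=\mathcal R\Delta-W+tI\succcurlyeq0,\qquad G\hat\rho=0.\tag{2.4}$$
For (1.2), we have $t=\lambda$.

Let $\pi$ be the Hilbert–Schmidt projection onto $\mathcal S_m$ in the case of (1.1), and let $\pi(Z)=(Z-\lambda I)_+$ in the case of (1.2). Then (2.4) implies
$$\hat\rho=\pi\big(\rho+W-(\mathcal R-\mathcal I)\Delta\big).\tag{2.5}$$
Both maps $\pi$ are 1-Lipschitz for $\|\cdot\|_2$, and both satisfy
$$\|\pi(\rho+Z)-\rho\|_\infty\le2\|Z\|_\infty+2\lambda.\tag{2.6}$$
For the projection this is [19, Theorem 8]. For soft thresholding it follows from $\|(\rho+Z-\lambda I)_-\|_\infty\le\|Z\|_\infty+\lambda$.

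**Lemma 3.** *On $\mathcal G\cap\{\|W\|_\infty\le5\varepsilon/2\}$, every solution satisfies $[\Delta]\lesssim\sqrt s\,\varepsilon$ and $\langle G,\rho\rangle\lesssim s\varepsilon^2$.*

*Proof.* By (2.4),
$$\|\Delta\|_n^2+\langle G,\rho\rangle=\langle W,\Delta\rangle-\lambda\,{\rm tr}\Delta.$$
Either ${\rm tr}\Delta=0$ or $\lambda\ge2\|W\|_\infty$. In both cases $\|\Delta_+\|_1\le3\|\Delta_-\|_1$. Since $\Delta\succcurlyeq-\rho$, the matrix $\Delta_-$ has rank at most $r$ and trace at most one. Thus
$$\|\Delta\|_1\le4\big(\sqrt r\|\Delta\|_2\wedge1\big)\le4\big(\sqrt s\|\Delta\|_2\vee s\varepsilon\big).$$
If $\|\Delta\|_2\le\sqrt s\varepsilon$, the first claim follows. Otherwise, (2.1) gives $\|\Delta\|_2^2\lesssim\|\Delta\|_n^2\lesssim\varepsilon\|\Delta\|_1\lesssim\sqrt s\varepsilon\|\Delta\|_2$, and it follows again. The second claim follows from the first display. ∎

## 3. Main Results

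**Theorem 1.** *There are constants $C,c>0$ with the following property. Suppose Assumption 1 holds, $U\ge Cm^{-1/2}$ and $C\le r\le c/\varepsilon$. Let $\rho=P/r$, where $P$ is an orthogonal projection of rank $r$, and let $e$ be a unit vector with $Pe=0$.*

*Then there is an orthonormal basis with $\max_k\|E_k\|_\infty\le U$ such that, with probability at least $0.9$, every solution of (1.1) or (1.2) satisfies*
$$\langle\hat\rho e,e\rangle\ge c\,\varepsilon\eta r^{3/2}-C\varepsilon\tag{3.1}$$
*and*
$$\|\hat\rho-\rho\|_p\ge c\,\varepsilon\big(r^{1/p}+\eta r^{3/2}\big),\qquad1\le p\le\infty.\tag{3.2}$$

**Theorem 2.** *Suppose Assumption 1 holds and $s\le m^{1/3}$. For every basis with $\max_k\|E_k\|_\infty\le U$ and every $\rho\in\mathcal S_{r,m}$, with probability at least $0.9$, every solution of (1.1) or (1.2) satisfies*
$$\|\hat\rho-\rho\|_p\lesssim\varepsilon\big(s^{1/p}+\eta s^{3/2}\log^6(2m)\big),\qquad1\le p\le\infty.$$

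Let ${\rm Err}_p$ be the supremum of the median of $\|\hat\rho-\rho\|_p$ over $\rho\in\mathcal S_{r,m}$ and over all bases with $\max_k\|E_k\|_\infty\le U$. Applying Theorem 1 with a rank that is a small multiple of $s$, we obtain the following.

**Corollary 1.** *Under Assumption 1, if $U\ge Cm^{-1/2}$ and $C\le s\le m^{1/3}$, then for both estimators and all $p\in[1,\infty]$,*
$$\varepsilon\big(s^{1/p}+\eta s^{3/2}\big)\lesssim{\rm Err}_p\lesssim\varepsilon\big(s^{1/p}+\eta s^{3/2}\log^6(2m)\big).$$

The second term is a defect of the estimators, and not of the estimation problem. To see this, we use the known device of debiasing on a fresh sample (see, e.g., [3, 20]).

**Proposition 1.** *Let $\hat\rho_1$ be the estimator (1.1) computed from the first $n_1=\lfloor n/2\rfloor$ observations. Let $\tilde\rho$ be the projection onto $\mathcal S_m$ of*
$$\hat\rho_1+\frac{m^2}{n-n_1}\sum_{j>n_1}(Y_j-\langle\hat\rho_1,X_j\rangle)X_j .$$
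*Under Assumption 1, with probability at least $0.9$, $\|\tilde\rho-\rho\|_p\lesssim\varepsilon s^{1/p}$ for all $p$.*

*Proof.* The displayed matrix equals $\rho+W'-(\mathcal R'-\mathcal I)(\hat\rho_1-\rho)$, where the primes refer to the second half of the sample. By Lemmas 2 and 3 and (2.3), it is w.h.p. within $O(\varepsilon)$ of $\rho$ in the operator norm. By (2.6), so is $\tilde\rho$. As in Lemma 3, $\|\tilde\rho-\rho\|_1\le2(r\|\tilde\rho-\rho\|_\infty\wedge1)\lesssim s\varepsilon$. Now interpolate. ∎

**Remark 1 (sample size).** Let $r\le1/\varepsilon$ and $p>2$. In the range of Corollary 1, and up to logarithmic factors, least squares is minimax optimal for all bases if and only if
$$n\gtrsim U^2m^2r^{3/2-1/p}.$$
At the smallest sample size allowed by Assumption 1, the operator norm error in Theorem 1 is $\gtrsim\sqrt r\,\varepsilon/\log^6(2m)$. This is nearly the whole Hilbert–Schmidt error.

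**Remark 2 (noise level).** For the class of all density matrices, Corollary 1 reads
$${\rm Err}_\infty\approx\varepsilon+\frac{\eta}{\sqrt\varepsilon},$$
up to logarithmic factors. Thus the worst error eventually *increases* as the noise decreases. The assumption $\sigma\ge Um^{-1/2}$ of [19] is the same as $\varepsilon\ge\sqrt\eta$. For least squares it can be weakened to $\varepsilon\gtrsim\eta^{2/3}$, that is, to
$$\sigma\gtrsim\eta^{1/6}\,Um^{-1/2},$$
and no further, again up to logarithms. At $\varepsilon\asymp\eta\log^6(2m)$, the worst error is $\gtrsim\sqrt\eta/\log^3(2m)$. This is essentially the square root of the minimax rate. It is also the level at which the bound of [19] for the projection estimator stops improving.

**Remark 3.** Bounds (2.2), (2.5), (2.6) and Lemma 3 immediately give $\|\Delta\|_\infty\lesssim\varepsilon(1+s\sqrt\eta\log^3(2m))$. This is the bound that requires $n\gtrsim U^2m^2r^2$. Theorem 2 improves its second term by the factor $\delta$.

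## 4. Proof of Theorem 1

Here $s=r$. Put
$$\theta=r\varepsilon+\delta+r^{-1/2}+(U^2m)^{-1/2}.$$
The hypotheses make $\theta$ as small as we wish, and no implied constant below depends on it. We work with a random basis and fix it at the end.

### 4.1. The basis

Let $V=ee^*$ and $T_\pm=(r^{-1/2}P\pm V)/\sqrt2$. Decompose $\mathbb H_m=\mathcal L_0\oplus\mathcal L_1\oplus\mathcal L_2$, with orthogonal projections $\Pi_0,\Pi_1,\Pi_2$, where

- $\mathcal L_0={\rm span}(T_+,T_-)$;
- $\mathcal L_1=\{Z:Z=PZP,\ {\rm tr}Z=0\}$, with an orthonormal basis $B_1,\dots,B_d$, $d=r^2-1$;
- $\mathcal L_2$ is the orthogonal complement of $\mathcal L_0\oplus\mathcal L_1$.

Let $\ell$ be the smallest even integer with $\ell\ge C_*/(U^2r)$, where $C_*$ is an absolute constant fixed below. Since $U^2r\le\eta r\le1$, we have $\ell\asymp1/(U^2r)$. Also $r\le m\eta r\le\theta^2m$, so $2d\ell\le m^2$.

Choose disjoint sets $J_0,J_1,\dots,J_d\subset\{1,\dots,m^2\}$ with $|J_0|=d\ell$ and $|J_i|=\ell$ for $i\ge1$. Put $J=J_1\cup\dots\cup J_d$. Choose signs $\chi_k$, $k\in J$, that sum to zero on each $J_i$. The vectors
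$$(d\ell)^{-1/2}\mathbf 1_{J_0},\qquad(d\ell)^{-1/2}\mathbf 1_J,\qquad\ell^{-1/2}\chi\mathbf 1_{J_i}\quad(1\le i\le d)$$
are orthonormal in $\mathbb R^{m^2}$. Hence there is an orthonormal basis $\{E_k^\circ\}$ in which they are the coordinate vectors of $T_+$, $T_-$ and $B_i$, respectively.

Let $\mathcal Q_1,\mathcal Q_2$ be independent Haar elements of $SO(\mathcal L_1)$ and $SO(\mathcal L_2)$. Let $\mathcal Q=\mathcal I\oplus\mathcal Q_1\oplus\mathcal Q_2$, and set $E_k=\mathcal QE_k^\circ$. Objects built from $\{E_k^\circ\}$, with the same sampled indices and the same noise, carry the sign $\circ$. They are independent of $\mathcal Q$, and
$$\mathcal R=\mathcal Q\mathcal R^\circ\mathcal Q^{-1},\qquad W=\mathcal QW^\circ,\qquad F=F^\circ\circ\mathcal Q^{-1}.$$

Let $Z$ be independent of $\mathcal Q$. Concentration on the sphere, together with a $1/4$-net of unit vectors in the range of $P$ or in $\mathbb C^m$, gives
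$$\|\mathcal QZ\|_\infty\lesssim r^{-1/2}\|Z\|_2\quad(Z\in\mathcal L_1),\qquad\|\mathcal QZ\|_\infty\lesssim m^{-1/2}\|Z\|_2\quad(Z\in\mathcal L_2).\tag{4.1}$$
The failure probabilities are at most $e^{-r}$ and $e^{-m}$, respectively.

Each $\Pi_1E_k^\circ$ is either $0$ or $\pm\ell^{-1/2}B_i$. So, w.h.p.,
$$\max_k\|E_k\|_\infty\lesssim(d\ell)^{-1/2}+(r\ell)^{-1/2}+m^{-1/2}.$$
This gives $\max_k\|E_k\|_\infty\le U$ if $C_*$ is large and $\theta$ is small. The results of Section 2 apply conditionally on any such $\mathcal Q$.

Put $h=\kappa/\ell$ and $h_0=\kappa r/m$. Then
$$h\asymp\eta r\le\theta^2,\qquad r/m\le h_0\lesssim\theta^2h.\tag{4.2}$$

### 4.2. Elementary estimates

Define
$$b=\Pi_1\mathcal RT_-,\qquad K=b/\|b\|_2,\qquad y=\Pi_2\mathcal RV,\qquad w=\Pi_2W.$$

**Lemma 4.** *W.h.p.,*

1. $\|b\|_2\asymp\sqrt h$, $\ \|\Pi_1(\mathcal R-\mathcal I)K\|_2\lesssim\sqrt h$, $\ \|\mathcal RK\|_2\lesssim\sqrt\kappa$;
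2. $\|\Pi_0(\mathcal R-\mathcal I)V\|_2\lesssim1/r$, $\ \|y\|_2\lesssim\sqrt\kappa$, $\ \|y\|_n\lesssim\kappa$;
3. $\|W\|_2\asymp\|w\|_2\asymp\sqrt m\,\varepsilon$, $\ \|W-w\|_2\lesssim r\varepsilon/\sqrt m$, $\ \|w\|_n\lesssim\sqrt{\kappa m}\,\varepsilon$, $\ |{\rm tr}W|\lesssim\varepsilon$;
4. $|\langle W,y\rangle|\lesssim\kappa\varepsilon/\sqrt m$, $\ |\langle W,K\rangle|\lesssim\varepsilon/\sqrt m$.

*Proof.* All claims follow from moment bounds and the inequalities of Markov and Chebyshev. Since $\kappa\ge1$, we have $\mathbb EN_k^q\lesssim1/\kappa$ for $q\le4$, and $\mathbb EN_k^2N_l^2\lesssim1/\kappa^2$ for $k\ne l$.

Let $n_i=\sum_{k\in J_i}N_k$ and $z_i=\sum_{k\in J_i}\chi_kN_k$ for $i\ge1$. Then $n_i$ is binomial with mean $1/h$. Given $n_1,\dots,n_d$, the $z_i$ are independent sums of $n_i$ random signs. Directly from the coordinates,
$$b=\frac h{\sqrt d}\sum_iz_i\mathcal QB_i,\qquad\Pi_1\mathcal R\mathcal QB_i=hn_i\mathcal QB_i.$$
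The sum $\sum_iz_i^2$ has mean $d/h$ and variance $O(d/h^2)$, so $\|b\|_2^2\asymp h$. By Cauchy–Schwarz,
$$\mathbb E\|\Pi_1(\mathcal R-\mathcal I)b\|_2^2=h^2\,\mathbb E(hn_1-1)^2n_1\lesssim h^2,\qquad\mathbb E\|\mathcal Rb\|_2^2=\kappa h^3\,\mathbb E\,z_1^2\sum_{k\in J_1}N_k^2\lesssim\kappa h.$$
This proves item 1.

The compression of $\mathcal R$ to $\mathcal L_0$ is diagonal in the basis $T_\pm$. Its entries have mean one and variance at most $h/d$. Also $\mathbb E\|\mathcal RV\|_2^2=\kappa^2\mathbb EN_1^2\lesssim\kappa$ and $\mathbb E\|\mathcal RV\|_n^2=\kappa^3\mathbb EN_1^3\lesssim\kappa^2$. Matrices in $\mathcal L_0\oplus\mathcal L_1$ have rank at most $r+1$, so (2.2) gives $\|\Pi_2Z\|_n\lesssim\|Z\|_n+\|Z\|_2$ for all $Z$. This proves item 2.

The variable $\|W\|_2^2=\kappa^2\sum_{i,j}\xi_i\xi_j\mathbf 1\{X_i=X_j\}$ has mean $m\varepsilon^2$ and variance at most $4m^2\varepsilon^4/n$. Unconditionally, $W$ has covariance $(\varepsilon^2/m)\mathcal I$. Moreover, $\mathbb E\|W\|_n^2=\kappa^2m\varepsilon^2\mathbb EN_1^2\lesssim\kappa m\varepsilon^2$. This proves item 3.

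Item 4 follows by conditioning on the design. ∎

### 4.3. Rotations barely change the optimal value

Let $\mathcal C$ be the set of $Z$ such that $\rho+Z$ is feasible and $[Z]\le C_1\sqrt r\varepsilon$, where $C_1$ is twice the constant in Lemma 3. This set is not random. An element of $SO(\mathcal L_i)$ is extended to $\mathbb H_m$ by the identity.

**Lemma 5.** *Let $i\in\{1,2\}$. Let $\mathcal T^\circ\in SO(\mathcal L_i)$ be random, with $(\mathcal T^\circ,\mathcal R^\circ,W^\circ)$ independent of $\mathcal Q$. Put $\mathcal T=\mathcal Q\mathcal T^\circ\mathcal Q^{-1}$. Then, w.h.p.,*
$$F(\mathcal TZ)\ge F(\Delta)-C\varepsilon^2\qquad\text{for all }Z\in\mathcal C\text{ with }{\rm tr}Z={\rm tr}\Delta.$$

*Proof.* Let
$$\Phi(\mathcal Q)=\min_{Z\in\mathcal C}\{F^\circ(\mathcal Q^{-1}Z)+\lambda\,{\rm tr}Z\}.$$
By Lemma 3, w.h.p. $\Phi(\mathcal Q)=F(\Delta)+\lambda\,{\rm tr}\Delta$. On the other hand,
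$$\Phi(\mathcal Q(\mathcal T^\circ)^{-1})=\min_{Z\in\mathcal C}\{F(\mathcal TZ)+\lambda\,{\rm tr}Z\}.$$
Given everything except $\mathcal Q_i$, these two values of $\Phi$ have the same law.

A function on $SO(N)$ that is $L$-Lipschitz for the Hilbert–Schmidt metric has variance $O(L^2/N)$ [14, Chapter 5]. It therefore suffices to show that, w.h.p., $\Phi$ is $O(\varepsilon^2\sqrt{\dim\mathcal L_i})$-Lipschitz as a function of $\mathcal Q_i$. Note that this event does not depend on $\mathcal Q_i$.

For $i=2$, the Lipschitz constant is at most of order
$$\|\mathcal R\|_{\rm op}\,r\varepsilon^2+\|W\|_2\sqrt r\,\varepsilon\lesssim m\varepsilon^2,$$
because $\kappa r\log(2m)\le m\delta^2$.

For $i=1$, work on the event of Lemma 3. Take $Z\in\mathcal C$ and any $\mathcal U,\mathcal U'\in SO(\mathcal L_1)$. The matrices $\mathcal UZ-Z$ and $\Gamma=(\mathcal U'-\mathcal U)Z$ lie in $\mathcal L_1$, so they have rank at most $r$. By (2.2),
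$$|F(\mathcal U'Z)-F(\mathcal UZ)|\le\|\Gamma\|_n(\|\mathcal UZ\|_n+\|\Gamma\|_n)+\|W\|_\infty\|\Gamma\|_1\lesssim r\varepsilon^2\|\mathcal U'-\mathcal U\|_{\rm HS}.\qquad∎$$

### 4.4. Completion of the proof

The set of solutions is compact. In Steps 2–4, $\hat\rho$ is a measurably chosen solution with the smallest value of $\langle\hat\rho,V\rangle$. Step 1 applies to all solutions.

**Step 1. The estimator shrinks on the support of $\rho$.** By (2.4),
$$P\Delta P+tP=PGP+PWP-P\big((\mathcal R-\mathcal I)\Delta\big)P.$$
The three terms on the right have nuclear norms $O(r^2\varepsilon^2)$, $O(r^{3/2}\varepsilon/\sqrt m)$ and $O(\delta r\varepsilon)$. This follows from Lemma 3, Lemma 4 and (2.2), respectively. Hence
$$\|P\Delta P+tP\|_1\lesssim\theta r\varepsilon.\tag{4.3}$$
Since $\|\Delta\|_1\lesssim r\varepsilon$, it follows that $t\lesssim\varepsilon$.

Next, pair $G\succcurlyeq0$ with the projection onto the positive eigenspace of $W$. Lemma 4 gives
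$$2\,{\rm tr}W_+\ge\|W\|_2^2/\|W\|_\infty+{\rm tr}W\gtrsim m\varepsilon,$$
while $\sqrt m\|\mathcal R\Delta\|_2\le\sqrt m\|\mathcal R\|_{\rm op}^{1/2}\|\Delta\|_n\lesssim\delta m\varepsilon$. Therefore $t\gtrsim\varepsilon$.

By (4.3), $-\langle P,\Delta\rangle\gtrsim r\varepsilon$. Since $\langle V,\Delta\rangle\ge0$, we obtain
$$\|\Delta\|_p\gtrsim r^{1/p}\varepsilon,\qquad-\langle T_-,\Delta\rangle\gtrsim\sqrt r\,\varepsilon.\tag{4.4}$$

**Step 2. The response along $y$ is small.** Put $\hat y=y/\sqrt\kappa$ and $\hat w=w/\|w\|_2$. By (4.1) and Lemma 3, both $x=\langle\hat y,\Delta\rangle$ and $\langle\hat w,\Delta\rangle$ are $O(r\varepsilon/\sqrt m)$.

Define the skew symmetric operator $\Omega Z=\langle\hat y,Z\rangle\hat w-\langle\hat w,Z\rangle\hat y$, and let $\mathcal T_\pm=\exp(\pm r^{-1/2}\Omega)$. These rotations are of the type allowed in Lemma 5. Expanding the exponential gives
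$$\Gamma_\pm:=\mathcal T_\pm\Delta-\Delta=\big(\pm r^{-1/2}x+O(\varepsilon/\sqrt m)\big)\hat w+O\big(\varepsilon\sqrt{r/m}\big)\hat y.$$
By Lemma 4,
$$\|\Gamma_\pm\|_n\lesssim\sqrt{h_0}\,\varepsilon,\qquad\langle W,\Gamma_\pm\rangle=\pm r^{-1/2}x\|w\|_2+O(\varepsilon^2).$$
Lemma 5 with $Z=\Delta$ now yields, for both signs,
$$-C\varepsilon^2\le F(\Delta+\Gamma_\pm)-F(\Delta)\le\mp r^{-1/2}x\|w\|_2+C\varepsilon^2(1+\sqrt{h_0r}).$$
Thus $|x|\lesssim\varepsilon\sqrt{r/m}\,(1+\sqrt{h_0r})$, and so
$$|\langle y,\Delta\rangle|\lesssim\varepsilon+h_0\sqrt r\,\varepsilon.\tag{4.5}$$

**Step 3. The response along $b$ is large.** We first find a feasible direction close to $K$. Let $P'$ be the spectral projection of $\hat\rho$ for the interval $[\frac1{2r},\infty)$. Its rank is $O(r)$, and $GP'=0$. The identity $(I-P')\Delta P=(\hat\rho-I/r)(I-P')P$ gives
$$\|(I-P')P\|_2\le2r\|\Delta\|_2\lesssim\theta\sqrt r.$$
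In particular, ${\rm tr}P'\ge r/2$. By (4.1), $\|K\|_\infty\lesssim r^{-1/2}$, so $\|K-P'KP'\|_2\lesssim\theta$. Define
$$D=P'KP'-\frac{{\rm tr}(P'KP')}{{\rm tr}P'}P'.$$
Since ${\rm tr}K=0$ and all these matrices have rank $O(r)$,
$${\rm tr}D=0,\quad GD=0,\quad\|D-K\|_2\lesssim\theta,\quad\|D\|_\infty\lesssim r^{-1/2},\quad\|D\|_n^2\le2.$$
Let $\tau=c_1\sqrt{hr}\,\varepsilon$ with $c_1\le1$, and put $Z=\Delta-\tau D$. Then $\tau\|D\|_\infty\le1/(2r)$, so $Z\in\mathcal C$. By (2.4), the linear term of $F$ along $D$ vanishes, so
$$F(Z)\le F(\Delta)+\tau^2.\tag{4.6}$$

Let $\mathcal J$ be the reflection that changes the sign of $K$, and put $z=\langle K,Z\rangle$. Then
$$F(\mathcal JZ)-F(Z)=2z\phi,\qquad\phi=\langle K,W\rangle-\big\langle\mathcal RK-\|K\|_n^2K,\,Z\big\rangle.\tag{4.7}$$
The coordinates of $T_+$ and $K$ have disjoint supports. Hence
$$\mathcal RK-\|K\|_n^2K=\|b\|_2T_-+u_1+u_2,\qquad u_i\in\mathcal L_i.$$
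By Lemma 4, $\|u_1\|_2\lesssim\sqrt h$ and $\|u_2\|_2\lesssim\sqrt\kappa$. Using (4.1)–(4.3) and ${\rm tr}\,u_1=0$, we get
$$|\langle u_1,Z\rangle|\le\|u_1\|_\infty\|P\Delta P+tP\|_1+\tau\|u_1\|_2\|D\|_2\lesssim\theta\sqrt{hr}\,\varepsilon,$$
$$|\langle u_2,Z\rangle|\le\|u_2\|_\infty\|Z\|_1\lesssim\sqrt{h_0r}\,\varepsilon\lesssim\theta\sqrt{hr}\,\varepsilon.$$
The terms $|\langle K,W\rangle|$ and $\tau\|b\|_2$ obey the same bound. It follows from (4.4) that $\phi\ge(c-C\theta)\sqrt{hr}\,\varepsilon$. Fix $c_1$ so that $\phi\ge\tau$.

The reflection $\mathcal J$ has determinant $-1$, so we compose it with a second one. Let $\mathcal J'$ change the sign of $K'=\mathcal QK'^\circ$, where $K'^\circ$ is uniform on the unit sphere of $\mathcal L_1$ and independent of everything else. Then $K'$ is independent of $\mathcal JZ$, so w.h.p.
$$|\langle K',\mathcal JZ\rangle|\lesssim\|Z\|_2/r\lesssim\varepsilon/\sqrt r.$$
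Also $|\langle K',\mathcal R\mathcal JZ-W\rangle|\lesssim\sqrt r\varepsilon$ by (2.2). Therefore $F(\mathcal J'\mathcal JZ)\le F(\mathcal JZ)+C\varepsilon^2$.

Lemma 5 for $\mathcal T=\mathcal J'\mathcal J$, together with (4.6) and (4.7), now gives $-C\varepsilon^2\le\tau^2+2z\phi$. Hence $z\ge-\tau/2-C\varepsilon^2/\tau$. Since $\langle K,\Delta\rangle=z+\tau\langle K,D\rangle$ and $\langle K,D\rangle\ge3/4$, we conclude that
$$\langle b,\Delta\rangle\ge c\,h\sqrt r\,\varepsilon-C\varepsilon.\tag{4.8}$$

**Step 4. Conclusion.** We have $V=(T_+-T_-)/\sqrt2$ and $\Pi_1\mathcal RT_+=0$. Thus
$$\mathcal RV=V+\Pi_0(\mathcal R-\mathcal I)V-b/\sqrt2+y.$$
Substitute this into $0\le\langle G,V\rangle=\langle\Delta,\mathcal RV\rangle-\langle W,V\rangle+t$. By Lemma 4, (4.2), (4.5) and (4.8),
$$\langle\hat\rho,V\rangle=\langle\Delta,V\rangle\ge\langle b,\Delta\rangle/\sqrt2-|\langle y,\Delta\rangle|-C\varepsilon\ge(c-C\theta^2)\,h\sqrt r\,\varepsilon-C\varepsilon.$$
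Since $h\asymp\eta r$, this is (3.1). Together with (4.4), it implies (3.2).

With probability at least $0.9$, the random basis is admissible and these bounds hold for both estimators. By Fubini's theorem, the same is true for some fixed $\mathcal Q$. ∎

## 5. Proof of Theorem 2

For $p\le2$, the claim follows from Lemma 3 by interpolation. Lemma 3 also covers all $p$ when $s$ is bounded. We may therefore assume that
$$\omega=\delta^2+s^{-1/2}$$
is small. The following relations will be used repeatedly:
$$a\le\omega,\qquad a^2\le\frac\omega s\le\omega^3,\qquad\omega\ge m^{-1/6},\qquad\sqrt{\frac sm}\le\omega,\qquad\frac{\kappa s\log(2m)}m\le\omega.\tag{5.1}$$

### 5.1. A low rank proxy for the estimator

Let $\rho'$ be the spectral part of $\rho$ with eigenvalues at most $\varepsilon/2$. Then ${\rm rank}(\rho-\rho')\le2s$ and ${\rm tr}\rho'\le s\varepsilon$. Consider the closed convex set
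$$\mathcal W=\{Z:\ \|Z\|_\infty\vee\lambda_{\max}(Z+\rho')\le(2+C_2\omega)\varepsilon\}.$$
By Lemma 2, for a suitable $C_2$ and any design in $\mathcal G$, the conditional probability that $W\notin\mathcal W$ is at most $m^{-20}$.

Put $\gamma=\omega\varepsilon$. Let $\lambda_0=(2+C_2\omega)\varepsilon+\gamma$ for (1.1), and $\lambda_0=\lambda$ for (1.2). Let $f$ be the convolution of $(x-\lambda_0)_+$ with a fixed smooth even probability density, rescaled to have support in $[-\gamma,\gamma]$. Then $0\le f'\le1$ and
$$(x-\lambda_0)_+\le f(x)\le(x-\lambda_0+\gamma)_+.$$
Moreover, $f(x)=(x-\lambda_0)_+$ when $|x-\lambda_0|\ge\gamma$. Define
$$S_0=f(\rho+W),\qquad M=M(W)=S_0-\rho,\qquad G_0=M-W+\lambda_0I\succcurlyeq0.$$
We always have $\|M\|_\infty\lesssim\varepsilon+\|W\|_\infty$.

If $W\in\mathcal W$, at most $2s$ eigenvalues of $\rho+W$ exceed $\lambda_0-\gamma$. By Weyl's inequalities,
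$${\rm rank}\,S_0\le2s,\qquad{\rm tr}S_0\le1,\qquad[M]\lesssim\sqrt s\,\varepsilon,\qquad\langle G_0,S_0\rangle\lesssim s\gamma^2.\tag{5.2}$$
For the third bound, write $M=(S_0-\rho+\rho')-\rho'$, where the first term has rank at most $4s$.

In an eigenbasis of $\rho+W$, the derivative $H$ of the map $W\mapsto M(W)$ multiplies entries by the divided differences of $f$ (the Daleckii–Krein formula). So $0\preccurlyeq H\preccurlyeq\mathcal I$. If $W\in\mathcal W$, the range of $H$ lies in a subspace of matrices of rank at most $4s$. For $W\in\mathcal W$ we thus have
$$0\le\langle HE_k,E_k\rangle\le4sU^2,\qquad\text{and, on }\mathcal G,\quad0\preccurlyeq\mathcal AH\mathcal A^*\preccurlyeq2I_n.\tag{5.3}$$

For higher derivatives we use a standard estimate. If $g^{(q)}(x)=\int e^{i\tau x}g_q(\tau)\,d\tau$, then Duhamel's formula and Hölder's inequality give
$$\Big\|\frac{d^q}{du^q}g(Z+uX)\Big\|_p\le\|g_q\|_{L_1}\|X\|_{qp}^q.\tag{5.4}$$
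For $g=f$ and $q=2$, we have $\|g_q\|_{L_1}\lesssim1/\gamma$.

In the expectations below, events of probability $O(m^{-20})$ make a negligible contribution. This follows from Cauchy–Schwarz and the crude bounds $\|\mathcal R\|_{\rm op}\le m^2$, $\|M\|_\infty\lesssim\varepsilon+\|W\|_2$ and $\mathbb E\|W\|_2^4\lesssim m^2\varepsilon^4$. We use this without further comment.

Finally, write $W_j=W-\kappa\xi_jX_j$. Each of the matrices $W_j\pm\kappa\xi_jX_j$ has the law of $W$.

**Lemma 6.** *W.h.p., $\|(\mathcal R-\mathcal I)M\|_\infty\lesssim\varepsilon$.*

*Proof.* Put $\Gamma=\mathbb E_\xi M$. We treat the three terms of $M=\mathbb EM+(\Gamma-\mathbb EM)+(M-\Gamma)$ separately. Since $[\mathbb EM]\lesssim\sqrt s\varepsilon$, the first term is covered by (2.3).

For the second term, let $\Gamma_j=\mathbb E_\xi M(W_j)$, which does not depend on $X_j$. By the symmetry of $\xi_j$,
$$2(\Gamma-\Gamma_j)=\mathbb E_\xi\big[M(W_j+\kappa\xi_jX_j)+M(W_j-\kappa\xi_jX_j)-2M(W_j)\big].$$
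By (5.4), the bracket has operator norm $O(\kappa^2\xi_j^2U^2/\gamma)$. It has rank at most $6s$ when both matrices $W_j\pm\kappa\xi_jX_j$ lie in $\mathcal W$. The Efron–Stein inequality gives
$$\mathbb E\|\Gamma-\mathbb EM\|_2^2\lesssim ns\Big(\frac{\eta\varepsilon^2}{m\gamma}\Big)^2=\frac{s\eta^2\varepsilon^2}{\kappa\omega^2}.$$
On $\mathcal G$, every $Z$ satisfies
$$\|(\mathcal R-\mathcal I)Z\|_\infty\le\|Z\|_2+2\|Z\|_n\lesssim\sqrt{\kappa\log(2m)}\,\|Z\|_2.$$
So the second term contributes $O(\varepsilon\eta\sqrt{s\log(2m)}/\omega)=O(\varepsilon)$.

For the third term, fix a design in $\mathcal G$ and let $\zeta'$ be an independent copy of $\zeta$. The Maurey–Pisier inequality [16] states that $\mathbb E\|\Phi(\zeta)-\mathbb E\Phi(\zeta)\|\le\frac\pi2\mathbb E\|\Phi'(\zeta)\zeta'\|$ for smooth maps $\Phi$ into a normed space. It therefore suffices to bound $\mathbb E\|(\mathcal R-\mathcal I)H\mathcal A^*\zeta'\|_\infty$.

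Fix $W\in\mathcal W$ and a unit vector $v$, and put $Z_v=H(\mathcal R-\mathcal I)vv^*$. Then
$$\langle(\mathcal R-\mathcal I)H\mathcal A^*\zeta',vv^*\rangle=\langle\zeta',\mathcal AZ_v\rangle.$$
The range of $H$ consists of matrices of rank at most $4s$, so (2.2) gives $\|Z_v\|_n\lesssim\|Z_v\|_2\lesssim\delta$. This Gaussian variable thus has variance $O(\varepsilon^2/m)$. Taking the maximum over a $1/4$-net of vectors $v$ gives $O(\varepsilon)$. ∎

### 5.2. The upper edge of the residual matrix

Let $\nu=\lceil\omega^2s\rceil$, so that $\nu\le s$ and $\sqrt\nu\asymp\omega\sqrt s$. Let $\|Z\|_{(\nu)}$ be the Euclidean norm of the $\nu$ largest singular values of $Z$.

By the usual covering argument (see [2, Lemma 3.1]), there is a set $\mathcal N=-\mathcal N\ni0$ of at most $e^{Cm\nu}$ Hermitian matrices $V$, each of rank at most $\nu$ and with $\|V\|_2\le1$, such that
$$\|Z\|_{(\nu)}\le2\max_{V\in\mathcal N}\langle Z,V\rangle\qquad\text{for all }Z\in\mathbb H_m.$$
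Put $\omega'=\omega+\sqrt s\|I\|_n/m$. Since $\mathbb E\|I\|_n^2=m$, we have $\mathbb E\omega'^2\lesssim\omega^2$.

**Lemma 7.** *With probability $1-O(m^{-20})$, for every $V\in\mathcal N$ there is $A_V\succcurlyeq0$, of rank $O(s)$ and trace $O(s\varepsilon)$, such that for all $B\succcurlyeq0$*
$$\big\langle W-\mathcal RM+\sqrt s\,\varepsilon\,\mathcal RV-2\varepsilon I,\,B\big\rangle\le\langle A_V,B\rangle+C\omega'\sqrt s\,\varepsilon\,[B].$$

*Proof.* Fix a design in $\mathcal G$. By (5.3), the residual map $\zeta\mapsto\zeta-\mathcal AM(\mathcal A^*\zeta)$ is 1-Lipschitz on the convex set $\{\zeta:\mathcal A^*\zeta\in\mathcal W\}$. Compose it with the metric projection onto this set to obtain a 1-Lipschitz map $\Upsilon$ on $\mathbb R^n$. By (5.2), $\mu=\mathbb E_\xi\Upsilon(\zeta)$ satisfies $|\mu|\lesssim\sqrt s\varepsilon$.

The key fact is that, for every convex Lipschitz function $g$,
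$$\mathbb E_\xi\,g(\Upsilon(\zeta)-\mu)\le\mathbb E_\xi\,g(\zeta).\tag{5.5}$$
This is a classical martingale comparison (compare [9]), and we recall the argument. Write $\zeta=\beta_1$ for a rescaled Brownian motion $\beta$. The Clark–Ocone formula gives $\Upsilon(\zeta)-\mu=\int_0^1J_u\,d\beta_u$ with $\|J_u\|_{\rm op}\le1$. Add $\int_0^1(I_n-J_uJ_u^T)^{1/2}d\beta'_u$, where $\beta'$ is an independent copy of $\beta$. The sum has the law of $\zeta$, and the added term has mean zero given $\beta$. Jensen's inequality proves (5.5).

Now fix $V$. Put $x=\mu+\sqrt s\varepsilon\mathcal AV$ and $A=\mathcal A^*x$, so that $|x|\lesssim\sqrt s\varepsilon$. If $W\in\mathcal W$, then
$$W-\mathcal RM+\sqrt s\,\varepsilon\,\mathcal RV=\mathcal A^*(\Upsilon(\zeta)-\mu)+A.$$
Let $A_V$ be the spectral part of $A$ with eigenvalues above $\varepsilon/2$, and let $q$ be its rank. Pairing $A$ with the corresponding projection and using (2.1), we get
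$$q\varepsilon/2\le{\rm tr}A_V\le|x|(\sqrt q+aq)\lesssim\varepsilon\sqrt{sq}+\delta q\varepsilon.$$
So $q\lesssim s$ and ${\rm tr}A_V\lesssim s\varepsilon$.

The remainder $A'=A-A_V$ satisfies
$$A'\preccurlyeq\varepsilon I/2,\qquad{\rm tr}A'\le|x|\,\|I\|_n,\qquad\|A'\|_2^2\lesssim\kappa s\varepsilon^2\log(2m).$$
Lemma 2 and (5.1) give $\mathbb E_\xi(\lambda_{\max}(W+A')-2\varepsilon)_+\lesssim\omega'\varepsilon$.

Consider the function
$$g(z)=\sup\{\langle\mathcal A^*z+A'-2\varepsilon I,B\rangle:\ B\succcurlyeq0,\ [B]\le1\}.$$
It is convex and 2-Lipschitz, and $g(\zeta)\le\sqrt s\,(\lambda_{\max}(W+A')-2\varepsilon)_+$. By (5.5), the mean of $g(\Upsilon(\zeta)-\mu)$ is $O(\omega'\sqrt s\varepsilon)$. By Gaussian concentration, this variable exceeds its mean by $u\sqrt\nu\,\varepsilon$ with probability at most $e^{-u^2m\nu/8}$. Take $u$ to be a large constant and use a union bound over $\mathcal N$. ∎

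### 5.3. The lower edge of the residual matrix

The next lemma will show that the Lagrange multiplier of (1.1) is not much smaller than $\lambda_0$.

**Lemma 8.** *W.h.p. there is $\Psi\in\mathcal S_m$ with $\langle W-\mathcal RM,\Psi\rangle\ge(2-C\omega)\varepsilon$ and $\|\Psi\|_n^2\lesssim\omega/s$.*

*Proof.* Let $\psi$ be a fixed smooth nondecreasing step function, rescaled so that $\psi=0$ below $2\varepsilon-2\gamma$ and $\psi=1$ above $2\varepsilon-\gamma$. For $g=\psi$ and $1\le q\le4$, the constant in (5.4) is $O(\gamma^{-q})$. Put $m_0=m\omega^{3/2}$. By (5.1),
$$\omega^2m_0\ge m^{5/12}\ge s,\qquad\omega m_0\ge\sqrt m.$$

*Counting eigenvalues.* Let $W^G$ be the GUE matrix with covariance $(\varepsilon^2/m)\mathcal I$. Its expected spectral distribution is within Kolmogorov distance $O(1/m)$ of the semicircle law on $[-2\varepsilon,2\varepsilon]$ [7]. Hence $\mathbb E\,{\rm tr}\,\psi(W^G)\asymp m_0$.

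Replace the summands $\kappa\xi_jX_j$ of $W$, one at a time, by independent copies of $W^G/\sqrt n$. Both kinds of summands are symmetric and have the same covariance. Both satisfy $\mathbb E\|\cdot\|_4^4\le3\eta\varepsilon^4/n$. By (5.4) with $q=4$ and $p=1$, the total change in the expectation is $O(\eta\omega^{-4})=O(1/\omega)$. Thus $\mathbb E\,{\rm tr}\,\psi(W)\asymp m_0$.

Next,
$${\rm tr}\,\psi(W)-{\rm tr}\,\psi(W_j)=\kappa\xi_j\langle\psi'(W_j),X_j\rangle+O(\kappa^2\xi_j^2/\gamma^2).$$
Since $W_j$ is independent of $(X_j,\xi_j)$, the Efron–Stein inequality gives
$${\rm Var}\,{\rm tr}\,\psi(W)\lesssim\omega^{-2}+\kappa\omega^{-4}\lesssim m/\omega\le m^{-1/3}m_0^2.$$
So ${\rm tr}\,\psi(W)\asymp m_0$ w.h.p.

*The mean of $\Theta=\langle\mathcal RM,\psi(W)\rangle$.* Put
$$\alpha(x)=\langle M(W_1+\kappa xX_1),X_1\rangle,\qquad\beta(x)=\langle\psi(W_1+\kappa xX_1),X_1\rangle.$$
Denote the even and odd parts of these functions, evaluated at $\xi_1$, by the subscripts $e$ and $o$. By exchangeability and symmetry,
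$$\mathbb E\Theta=m^2\,\mathbb E\alpha_e\beta_e+m^2\,\mathbb E\alpha_o\beta_o.$$

For the even parts, $m^2\mathbb E\alpha_e^2\le\mathbb E\|M\|_n^2\lesssim s\varepsilon^2$. By (5.4),
$$m^2\,\mathbb E\beta(0)^2=\mathbb E\|\psi(W_1)\|_2^2\lesssim m_0+\kappa^2\sigma^2/\gamma^2\lesssim m_0,\qquad|\beta_e-\beta(0)|\lesssim\kappa^2\xi_1^2U/\gamma^2.$$
Since $\kappa U=\eta/U\le\sqrt m\,\omega/s$, Cauchy–Schwarz gives
$$m^2\,\mathbb E\alpha_e\beta_e\lesssim\sqrt s\,\varepsilon\big(\sqrt{m_0}+\kappa U/\omega^2\big)\lesssim\varepsilon\big(\sqrt{sm_0}+\sqrt m\big)\lesssim\omega\varepsilon m_0.$$

For the odd parts, $\beta$ is nondecreasing by the Daleckii–Krein formula, so $\xi_1\beta_o\ge0$. If both matrices $W_1\pm\kappa\xi_1X_1$ lie in $\mathcal W$, then (5.3) gives $0\le\alpha_o/\xi_1\le4\eta s\le4\omega$. Finally,
$$m^2\,\mathbb E\xi_1\beta_o=\mathbb E\langle W,\psi(W)\rangle\lesssim\varepsilon m_0.$$
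Altogether, $\mathbb E\Theta\lesssim\omega\varepsilon m_0$.

*From the mean to a high probability bound.* Apply Lemma 7 with $V=0$ and $B=\psi(W)$. We have $\langle2\varepsilon I-W,B\rangle\le2\gamma\,{\rm tr}B$ and $\sqrt s[B]\le{\rm tr}B+s$. Hence
$$-\Theta\le C\omega'\varepsilon({\rm tr}B+s)+Cs\varepsilon.$$
By Cauchy–Schwarz, $\mathbb E\Theta_-\lesssim\omega\varepsilon m_0$. The same bound then holds for $\mathbb E\Theta_+$, and so $\Theta\lesssim\omega\varepsilon m_0$ w.h.p.

Take $\Psi=\psi(W)/{\rm tr}\,\psi(W)$. The first claim follows. For the second, $\|\Psi\|_n\le\|\Psi\|_2+a\lesssim m_0^{-1/2}+a\lesssim\sqrt{\omega/s}$. ∎

### 5.4. Completion of the proof

Work on the event where $W\in\mathcal W$, $\omega'\lesssim\omega$, and the conclusions of Lemmas 1, 3 and 6–8 hold. Take any solution, and put $D=\hat\rho-S_0=\Delta-M$. Then $[D]\lesssim\sqrt s\varepsilon$.

By (2.4), $\langle G,D\rangle=-\langle G,S_0\rangle\le0$. That is,
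$$\|D\|_n^2\le\langle W-\mathcal RM-\lambda_0I,D\rangle+(\lambda_0-t)\,{\rm tr}D.\tag{5.6}$$
For (1.2), the last term vanishes. For (1.1), we have $0\le{\rm tr}D\lesssim s\varepsilon$ by (5.2). Moreover, $\langle G,\Psi\rangle\ge0$ and Lemma 8 give
$$t\ge(2-C\omega)\varepsilon-\|D\|_n\|\Psi\|_n.$$
In both cases, therefore,
$$(\lambda_0-t)\,{\rm tr}D\le C\omega s\varepsilon^2+C\sqrt{\omega s}\,\varepsilon\|D\|_n.\tag{5.7}$$

Fix $V\in\mathcal N$. Let $\mathcal F\subset\mathbb C^m$ be the common kernel of $S_0$, $A_V$, $A_{-V}$ and $V$. It has codimension $O(s)$. Let $Q$ be the orthogonal projection onto $\{x:\hat\rho^{1/2}x\in\mathcal F\}$, and put
$$B=\hat\rho^{1/2}Q\hat\rho^{1/2},\qquad S_1=\hat\rho-B,\qquad D_1=S_1-S_0.$$
Then $B,S_1\succcurlyeq0$, the range of $B$ lies in $\mathcal F$, and $D_1$ has rank $O(s)$. Also $D=D_1+B$ and $\langle D_1,B\rangle=\langle S_1,B\rangle\ge0$. It follows that
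$$[D_1]\lesssim\|D_1\|_2\le\|D\|_2\le\|D\|_n+C\delta\sqrt s\,\varepsilon,\qquad[B]\lesssim\sqrt s\,\varepsilon.\tag{5.8}$$

We now bound the first term of (5.6) on $D_1$ and on $B$ separately. Since $W-\mathcal RM-\lambda_0I=-G_0-(\mathcal R-\mathcal I)M$, bounds (2.2) and (5.2) give
$$\langle W-\mathcal RM-\lambda_0I,D_1\rangle\le Cs\gamma^2+C\delta\sqrt s\,\varepsilon\,[D_1].$$
Lemma 7, applied to both $V$ and $-V$, gives
$$\langle W-\mathcal RM-\lambda_0I,B\rangle\le C\omega s\varepsilon^2-\sqrt s\,\varepsilon\,|\langle\mathcal RV,B\rangle|.$$
Substitute these bounds and (5.7) into (5.6). Using (5.8) and $\delta\le\sqrt\omega$, we obtain
$$\|D\|_n^2+\sqrt s\,\varepsilon\,|\langle\mathcal RV,B\rangle|\le C\omega s\varepsilon^2+C\sqrt{\omega s}\,\varepsilon\|D\|_n.$$
Hence $[D_1]\lesssim\sqrt{\omega s}\,\varepsilon$ and $|\langle\mathcal RV,B\rangle|\lesssim\omega\sqrt s\,\varepsilon$.

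Since $\langle V,B\rangle=0$, Lemma 6 and (2.2) yield
$$\langle(\mathcal R-\mathcal I)\Delta,V\rangle=\langle(\mathcal R-\mathcal I)M,V\rangle+\langle(\mathcal R-\mathcal I)D_1,V\rangle+\langle\mathcal RV,B\rangle\lesssim\sqrt\nu\,\varepsilon.$$
This holds for every $V\in\mathcal N$, so $\|(\mathcal R-\mathcal I)\Delta\|_{(\nu)}\lesssim\sqrt\nu\,\varepsilon$.

Thus $(\mathcal R-\mathcal I)\Delta$ is the sum of a matrix with Hilbert–Schmidt norm $O(\sqrt\nu\varepsilon)$ and a matrix with operator norm $O(\varepsilon)$. By (2.5), (2.6) and the Lipschitz property of $\pi$, the same is true of $\Delta$. So the $\nu$ largest singular values of $\Delta$ have Euclidean norm $O(\sqrt\nu\varepsilon)$. Each of the others is $O(\varepsilon)$, and their sum is $O(s\varepsilon)$ by Lemma 3. For $p\ge2$, this gives
$$\|\Delta\|_p\lesssim\varepsilon(s^{1/p}+\sqrt\nu).$$
It remains to note that $\sqrt\nu\lesssim\omega\sqrt s\lesssim1+\eta s^{3/2}\log^6(2m)$. ∎

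## 6. Comments on the example and on the scope of the results

The example has a simple interpretation. Positivity, together with the trace constraint or the penalty, lowers each of the $r$ eigenvalues of $\rho$ by about $\varepsilon$. This bias has operator norm $\varepsilon$, but Hilbert–Schmidt norm $\sqrt r\varepsilon$. It is split evenly between the directions $T_+$ and $T_-$.

The observations that measure $T_-$ have an extra leverage $h\asymp\eta r$, because they also measure $\mathcal L_1$. The two halves of the bias therefore differ by a relative amount $h$. Their difference points along $T_+-T_-$, which has rank one. The result is an eigenvalue of size $h\sqrt r\varepsilon$.

Several questions are not settled here.

- The lower bound concerns a specially constructed basis. For the Pauli basis, Theorem 2 gives the optimal operator norm rate once $n\gtrsim mr^{3/2}\log^6(2m)$, within its stated range. We do not claim that this condition is necessary for that basis. Theorem 1 shows that a better result would have to use more about the basis than the order of $U$ and the restricted isometry property.
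- The factor $\log^6(2m)$ between the two bounds is inherited from Lemma 1.
- The restriction $s\le m^{1/3}$ is used only in the upper bound, and we have not tried to optimize it.
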